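# Regional Bandits with Limited Switches

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a regional bandit the arms form $M$ groups, and the mean rewards within a group are known monotone functions of one unknown parameter. The worst-case guarantee of the UCB-g policy has order $T^{1-\xi}$, where $\xi<1/2$ is set by the Hölder exponents of these functions. We ask whether $\xi$ is a property of the problem or only of the policy, and find that it is exactly the price of switching arms rarely. For fixed $M$, unrestricted group sizes and a budget of $S\to\infty$ switches, the minimax regret is $T^{o(1)}\big(\sqrt T+(T/2^S)^{1-\xi}\big)$. Square-root regret therefore takes $\big(\frac{1-2\xi}{2-2\xi}+o(1)\big)\log_2T$ switches, whereas $M$ independent arms need only $O(M\log\log T)$. Our policy, SB-g, pays this logarithmic cost once for all groups together. We also determine the regret exponent for constant budgets, up to a shift of two switches that disappears when the arms of each group are monotone in the same direction.

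## 1 Introduction

A bandit problem with many arms becomes tractable when one arm carries information about others. The *regional bandit* of Wang, Zhou and Shen [1] is a simple model of this effect. Each of $M$ groups has an unknown scalar parameter, and every arm's mean is a known invertible function of its group's parameter. Playing any one arm $n$ times reveals all the means in its group to accuracy about $n^{-\xi}$, where $\xi<1/2$.

The UCB-g policy of [1] has a worst-case regret bound of order $T^{1-\xi}$, but the accompanying lower bound has order $\sqrt T$ for fixed $M$. So it is unclear what $\xi$ says about the problem itself. The exponent describes what a player learns *without changing arms*, which suggests a question: how many switches does it take to beat $T^{1-\xi}$, and what is each switch worth?

The question is relevant to both applications in [1]. A seller who chooses among markets and prices can revise an offer only occasionally. A clinical study that chooses among drugs and doses can rarely amend its protocol. In either case there may be far more arms than permitted changes.

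Our contributions are as follows.

1. We give a policy, SB-g, that makes $s+O(M\log\log T)$ switches and has regret $\tilde O\big(\sqrt{MT}+M^\xi(T/2^s)^{1-\xi}\big)$ for any group sizes. Each extra switch halves the effective horizon, whatever the number of groups.
2. We prove a lower bound of $(T/2^S)^{1-\xi}$ for $S$ switches, up to a factor $2^{O(\sqrt{\log T})}$. For fixed $M$, this makes $1-\xi$ the exact minimax exponent throughout the range $1\ll S\ll\log T$.
3. For constant budgets we show that the exponent is $1/(1+\xi+\dots+\xi^q)$, where $q=\lfloor (S-1)/(M-1)\rfloor$, or $q=S$ if $M=1$. If $M\ge2$ and groups mix increasing with decreasing arms, our upper bound uses two more switches.

## 2 Related Literature

### 2.1 Global and Regional Bandits

The one-group model with linear means is due to Mersereau, Rusmevichientong and Tsitsiklis [2]. Atan, Tekin and van der Schaar [3] introduced the Hölder version and bounded the regret of a greedy rule by $O(K^\xi T^{1-\xi})$ for $K$ arms. They also obtained $\tilde O(\sqrt T)$ for fixed $K$ by falling back on UCB over all arms. The regional bound of [1] is $O\big(((M\log T)^\xi+K^\xi)T^{1-\xi}\big)$, where $K$ is the size of the best group. Singh et al. [4] give logarithmic bounds for vector parameters. None of these guarantees includes a switching budget.

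### 2.2 Limited Switches and Threshold Search

For $K$ independent arms, $O(K\log\log T)$ switches give near-optimal regret [5, 6, 7]. The closest work to ours is by Simchi-Levi and Xu [8]. They show that this many switches are necessary, and that for fixed $K$ the exponent under budget $S$ is $1/(2-2^{-q})$, with $q=\lfloor (S-1)/(K-1)\rfloor$. Our constant-budget results adapt their covering argument and the device, used in [6, 8], of carrying the last arm of one round into the next. In smooth, well-separated pricing models, $q$ price changes give regret $T^{1/(q+1)}$ [9]. These two exponents are formally the cases $\xi=1/2$ and $\xi=1$ of ours. When $\xi<1/2$, the exponents stop short of $1/2$ and a second regime appears.

Two further ideas enter our policy. Chen, Wang and Zhou [10] locate an optimal assortment by comparing observed revenue with a target level, and our tests have the same form. Rivest et al. [11] relate the extreme root of several monotone functions to binary search with lies; see also [12]. Our bisection adapts the weighting method for search with lies to tests that are noisy and cost regret.

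## 3 Problem Formulation

Group $m\in\{1,\dots,M\}$ has a finite arm set $\mathcal K_m$ and an unknown parameter $\theta_m$ in a known compact interval $\Theta_m\subseteq[0,1]$. Playing arm $[m,k]$ returns $\mu_{m,k}(\theta_m)$ plus conditionally 1-sub-Gaussian noise. The functions $\mu_{m,k}:\Theta_m\to[0,1]$ and the horizon $T\ge\max\{4,M\}$ are known. We use the regularity condition of [1], with common constants.

**Assumption 1.** There are $D_1,D_2>0$ and $0<\gamma_2\le1<\gamma_1$ such that, for all $m,k$ and $\theta,\theta'\in\Theta_m$,
$$D_1|\theta-\theta'|^{\gamma_1}\le|\mu_{m,k}(\theta)-\mu_{m,k}(\theta')|\le D_2|\theta-\theta'|^{\gamma_2}.$$

Define
$$\xi=\frac{\gamma_2}{2\gamma_1},\qquad \rho_q=\frac1{1+\xi+\dots+\xi^q},\qquad q_0=\lceil\log_2\log_2T\rceil .$$
As $q$ grows, $\rho_q$ decreases to $1-\xi$. The positive constants $c,C$ depend only on $D_1,D_2,\gamma_1,\gamma_2$.

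Let $\mu_m=\max_k\mu_{m,k}$ and $\mu^*=\max_m\mu_m(\theta_m)$. The *gap* of an arm is $\mu^*$ minus its mean, and the regret $R(\boldsymbol\theta,T)$ is the expected sum of the gaps of the arms played. A *switch* is a slot whose arm differs from the previous one. The minimax regret is
$$R^*(T,S)=\sup_{\{\mu_{m,k}\}}\ \inf_\pi\ \sup_{\boldsymbol\theta}R(\boldsymbol\theta,T).$$
Here $\pi$ ranges over randomized policies with at most $S$ switches. The outer supremum is over all families with $M$ groups that satisfy Assumption 1, with any intervals and group sizes.

Each $\mu_{m,k}$ is continuous and injective, hence strictly monotone. A *branch* $h$ of group $m$ is the set of its increasing arms or the set of its decreasing arms, if nonempty. Write $\mu_h=\max_{k\in h}\mu_{m,k}$. A family is *aligned* if every group has one branch, as in the pricing and dosage models of [1]. Let $R^*_{\rm al}\le R^*$ be the minimax regret over aligned families.

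Monotonicity lets a single arm test a whole branch against a level.

**Proposition 2.** For every branch $h$ of group $m$, compact interval $I\subseteq\Theta_m$ and level $x$, there is a *threshold arm* $k\in h$ such that:

1. for $\theta\in I$, if $\mu_h(\theta)\ge x$ then $\mu_{m,k}(\theta)\ge x$;
2. $\mu_{m,k}=\mu_h$ at some point of $I$.

*Proof.* For an increasing branch, take an arm that attains $\mu_h$ at the leftmost point of $I$ where $\mu_h\ge x$. For a decreasing branch, use the rightmost such point. If there is no such point, use any point of $I$. ∎

## 4 Algorithm and Regret Analysis

### 4.1 The SB-g Policy

SB-g (*sweep and bisect over groups*) has three stages. It first sweeps the groups, learning each parameter from one arm per sweep. It may then bisect on the value of $\mu^*$. Finally it commits to one arm. Set
$$\Lambda=8\ln T,\qquad H=\max\{1,\,4D_2^{1/\xi}/D_1^2\}\,\Lambda,\qquad b=6\log_2T .$$

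The sweeps maintain confidence intervals $I_m$, initially $\Theta_m$, and use the following terms.

- The *guaranteed mean* of arm $[m,k]$ is $\min_{I_m}\mu_{m,k}$. The largest guaranteed mean in group $m$ is $l_m$, and an arm attaining it is *safe*.
- Let $L=\max_m l_m$ and $u_m=\max_{I_m}\mu_m$. Group $m$ is *live* if $u_m\ge L$.
- A branch $h$ of group $m$ is *active* if $\mu_h=\mu_m$ somewhere on $I_m$. A group with exactly one active branch is *settled*.

The bisection maintains a lower bound $L$ on $\mu^*$ and an upper bound $U_h$ for each branch. Let $U=\max_hU_h$, and let $\chi(y)$ be the number of branches with $U_h>y$. We weight the level $y$ by $b^{\chi(y)-1}$. A negative test rules out high levels for only one branch, but it removes almost all of their weight. This is what lets the groups share one search.

> **Algorithm 1: SB-g.** Inputs: $A\ge1$ and an integer $q\ge0$. Let $\bar X$ denote the average reward so far in the current visit or test.
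>
> **Sweeps.** Set $w_0=1$. For $j=1,\dots,q$, set $w_j=(w_{j-1}/A)^\xi$ and $n_j=\lceil HA/w_{j-1}\rceil$. Visit once each group that is live at the start of the sweep. A visit plays one arm $[m,k]$ for $n_j$ slots, then deletes from $I_m$ every $\theta$ with $|\mu_{m,k}(\theta)-\bar X|>\sqrt{\Lambda/n_j}$.
>
> 1. If the arm in use is in a live group and has guaranteed mean at least $L-3w_{j-1}$, the first visit keeps that arm.
> 2. If there are further visits, reserve the last for a settled group whenever one remains to be visited. The last visit plays a threshold arm of an active branch, on $I_m$, at level $L-2w_j$, using the value of $L$ at that time.
> 3. Every other visit plays a safe arm.
>
> After the sweeps, the *incumbent* is an arm with guaranteed mean $L$.
>
> **Bisection (optional).** Set $U_h=L+w_q$ for all $h$. Let $W_*=2MA/T$ and $W_i=\max\{W_*,A^{2^{-i}-1}\}$. In phases $i=1,\dots,q_0$, repeat the following test while $U-L>W_i$.
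>
> 4. Let $z_0$ be the median of the measure $b^{\chi(y)-1}dy$ on $[L,U)$. Set $z=\max\{z_0,L+W_i/4\}$, $\eta=W_i/(4b)$ and $x=z+\eta$.
> 5. Choose a branch $h$ with $U_h=U$, and play its threshold arm on $\Theta_m$ at level $x$. After the $n$-th play:
>    - if $\bar X+\sqrt{\Lambda/n}<x$, end the test with *no* and set $U_h=x$;
>    - otherwise, if $\bar X-\sqrt{\Lambda/n}\ge z$, end it with *yes*, set $L=z$, and make this arm the incumbent.
>
> **Commitment.** Play the incumbent until slot $T$.

Play stops at slot $T$ in any stage. If an interval becomes empty, or a switch would exceed the budget stated below, the policy keeps its current arm to the end.

### 4.2 Regret Analysis

Sweeps alone are the right strategy for small budgets. All remaining proofs are in the appendices.

**Theorem 3.** Run SB-g with $q$ sweeps, $A=(T/M)^{\rho_q}$ and no bisection. Then
$$\sup_{\boldsymbol\theta}R(\boldsymbol\theta,T)\le C(q+1)\,M^{1-\rho_q}\,T^{\rho_q}\log T .$$
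There are at most $q$ switches if $M=1$ or $q=0$. Otherwise there are at most $q(M-1)+1$ for aligned families, and at most $q(M-1)+3$ in general.

The proof also applies when $\gamma_1=\gamma_2=1$. With one arm per group it then recovers the exponent and switch count of [8]. Under Assumption 1, however, no number of sweeps takes this exponent below $1-\xi$. Bisection does.

**Theorem 4.** Let $0\le s\le\log_2T$. Run SB-g with $q_0$ sweeps, with bisection, and with
$$A=\max\big\{\sqrt{T/M},\ (T/(M2^s))^{1-\xi}\big\}.$$
It makes at most $s+17Mq_0$ switches, and
$$\sup_{\boldsymbol\theta}R(\boldsymbol\theta,T)\le C\Big(\sqrt{MT}+M^\xi\,(T/2^s)^{1-\xi}\Big)\log^4T .$$

At $s=0$ this matches the worst-case guarantee of UCB-g up to logarithms, with $O(M\log\log T)$ switches and no dependence on group sizes. The coefficient of $s$ in the switch count is one, for every $M$.

## 5 Lower Bounds

We first show that neither the base 2 nor the exponent $1-\xi$ in Theorem 4 can be improved.

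**Theorem 5.** For all sufficiently large $T$ and every $M$, there is an aligned family with at most $T^{1+o(1)}$ arms per group such that, for every $S$, every policy making at most $S$ switches in expectation satisfies
$$\sup_{\boldsymbol\theta}R(\boldsymbol\theta,T)\ge2^{-C\sqrt{\log T}}\,(T/2^S)^{1-\xi}.$$

For small budgets, define $q(S)=S$ if $M=1$, and $q(S)=\max\{0,\lfloor (S-1)/(M-1)\rfloor\}$ otherwise.

**Theorem 6.** For every integer $S\ge0$,
$$R^*_{\rm al}(T,S)\ge c\,\max\big\{\sqrt T,\ (M2^S)^{-C}\,T^{\rho_{q(S)}}\big\}.$$

Both theorems use one construction. The parameter encodes a string of digits. An arm compares that string with its own label, much as a posted price is compared with a valuation [13]. Assumption 1 forces each arm to leak further information, and we make this leak nearly as small as the assumption allows.

Fix an integer $B\ge2$. Let $r=1/(2B)$ and $p=\gamma_1/\gamma_2$, and let $d$ be the least integer with $r^{-d}\ge BT$. Order $\Omega=\{0,\dots,B-1\}^d$ lexicographically, and note that $|\Omega|\le2B^2T$. For $a\ge1$ put $\phi_a(\omega)=\sum_i\omega_ir^{ai}$. For $\sigma,\omega\in\Omega$ define
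$$g_\sigma(\omega)=\begin{cases}\phi_1(\sigma),&\text{if }\omega\ge\sigma,\\[2pt] \sum_{l<i}\sigma_lr^l-r^i,&\text{if }\omega<\sigma\text{ and they first differ at digit }i.\end{cases}$$
Every group has one arm for each label $\sigma\in\Omega$. At the node $\theta(\omega)=\beta\,\phi_{1/\gamma_2}(\omega)$, its mean is
$$f_\sigma(\omega)=\tfrac12+\kappa\big(g_\sigma(\omega)+\phi_p(\omega)\big).\tag{1}$$
The means are linear between consecutive nodes, and $\Theta_m$ is the convex hull of the nodes.

**Lemma 7.** There are $\beta\in(0,1]$ and $\kappa\in[B^{-C},B^{-1}]$ for which this family is aligned and satisfies Assumption 1. At $\theta(\omega)$, the best label is $\omega$. A label that first differs from $\omega$ at digit $i$ is worse by at least $\kappa r^i/2$.

Take standard Gaussian noise. Let $\mathbb P_\omega$ be the instance in which every group has parameter $\theta(\omega)$, and let $\mathbb P$ be the joint law when $\omega$ is uniform on $\Omega$.

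Consider a label $\sigma$ whose first $i-1$ digits agree with those of $\omega$. Call it *$i$-close* if $|\sigma_i-\omega_i|\le1$, and an *$i$-probe* otherwise. Let $\tau_i$ be the first slot in which an $i$-close label is played, or $\infty$ if there is none. Let $Q_i$ be the number of distinct $i$-probes played before $\tau_i$. The next lemma says that, until the leak becomes visible, a digit must be found by binary search.

**Lemma 8.** For every policy, $i\le d$, $n\le T$ and integer $k\ge0$,
$$\mathbb P(\tau_i\le n,\ Q_i\le k)\le\frac{6\cdot2^k}{B}+\frac12\sqrt{n\,r^{i/\xi}} .$$

A policy with low regret must find many digits before their leaks become visible. Adding up the probes over these digits gives Theorem 5.

## 6 The Tradeoff Between Regret and Switches

The upper and lower bounds combine into one formula for all budgets.

**Corollary 9.** Let $\Psi=\sqrt T+(T/2^S)^{\rho_{q(S)}}$.

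1. For fixed $M$ there is a constant $C_M$ such that, for large $T$ and all integers $S\ge0$,
$$2^{-C_M\sqrt{\log T}}\,\Psi\le R^*_{\rm al}(T,S)\le(\log T)^{C_M}\,\Psi .$$
The same upper bound holds for $R^*(T,S+2)$, and for $R^*(T,S)$ if $M=1$.
2. For fixed $M$ and $S=S(T)\to\infty$,
$$R^*(T,S)=T^{o(1)}\big(\sqrt T+(T/2^S)^{1-\xi}\big).$$
3. If $M=o(\log T/\log\log T)$, the least $S$ with $R^*(T,S)\le\sqrt{MT}\log^5T$ is
$$\Big(\frac{1-2\xi}{2-2\xi}+o(1)\Big)\log_2T .$$

For example, take $M=4$, $\gamma_1=2$ and $\gamma_2=1/2$, the values in the basic experiment of [1]. Then $\xi=1/8$, and the minimax exponents over aligned families are as follows.

| Budget $S$ | Exponent of $T$ |
|---|---|
| $0$ to $3$ | $1$ |
| $4$ to $6$ | $8/9$ |
| $7$ to $9$ | $64/73$ |
| $1\ll S\ll\log T$ | $7/8$ |
| $\alpha\log_2T$, with $0<\alpha<3/7$ | $7(1-\alpha)/8$ |
| at least $\frac37\log_2T$ | $1/2$ |

## 7 Conclusion

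The exponent $1-\xi$ in the analysis of UCB-g is the minimax exponent for a player who switches rarely. Beyond $O(M\log\log T)$ switches, each further switch halves the effective horizon until square-root regret is reached, and all groups share this cost.

These are worst-case statements over reward families, and the hard families have group sizes that grow with $T$. Two gaps remain: the factor $2^{O(\sqrt{\log T})}$ in Theorem 5, and the two extra switches for families that are not aligned.

## Appendix A: Proofs of the Upper Bounds

Let $\mathcal E$ be the event that, for every $n$, the noise summed over any $n$ consecutive slots has absolute value at most $\sqrt{\Lambda n}$. The sub-Gaussian martingale bound and a union bound give $\mathbb P(\mathcal E^c)\le2T^{-2}$. So $\mathcal E^c$ contributes at most 1 to the regret.

We argue on $\mathcal E$, where $\theta_m\in I_m$ throughout. The switch counts below show that the budget safeguard is never invoked on $\mathcal E$.

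### A.1 Proof of Theorem 3

**Regret.** After a visit in sweep $j$, the played arm's mean varies by at most $2\sqrt{\Lambda/n_j}$ over $I_m$. By Assumption 1, every arm of the group, and hence every $\mu_h$, varies over $I_m$ by at most
$$D_2\Big(\frac{4\Lambda}{D_1^2n_j}\Big)^\xi\le(H/n_j)^\xi\le w_j .$$
The intervals only shrink, so a group that is not live never becomes live again. An optimal group is always live, since $u_m\ge\mu^*\ge L$ for it. Consequently, after sweep $j$, and trivially for $j=0$,
$$L\le\mu^*\le L+w_j,\qquad l_m\ge u_m-w_j\ge L-w_j\quad\text{for live }m.\tag{2}$$

With $L$ as in (2), every arm played in sweep $j+1$ has mean at least $L-3w_j$. This is immediate for kept arms and safe arms. A threshold arm equals $\mu_h$ somewhere on $I_m$, and $\mu_h\ge l_m$ somewhere on $I_m$ because $h$ is active. Its mean is therefore at least $l_m-2w_j\ge L-3w_j$.

Each visit in sweep $j+1$ thus costs at most $4w_jn_{j+1}\le8HA$. The commitment costs at most $Tw_q=TA^{1-1/\rho_q}=MA$. The regret is at most $8qMHA+MA+1$, as claimed.

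**Switches.** The cases $M=1$ and $q=0$ are immediate, so let $M\ge2$. The first sweep uses $M-1$ switches. A later sweep uses at most $M-1$ if some group is not live.

Suppose all groups are live after sweep $j\ge1$. Let its last visit use branch $h$ of group $m$, and let $L'\le L$ be the value of $L$ just before that visit. Any other group $m'$ had already been visited in that sweep, so
$$L\le u_{m'}\le l_{m'}+w_j\le L'+w_j .$$
If $h$ is still active, then $\mu_h\ge l_m-w_j\ge L'-2w_j$ throughout the new $I_m$. By Proposition 2, the arm in use has guaranteed mean at least $L'-2w_j\ge L-3w_j$. It is kept, and sweep $j+1$ uses $M-1$ switches.

If $h$ is no longer active, sweep $j+1$ may use one extra switch. In that case the last visit has turned an unsettled group into a permanently settled one. This never happens in an aligned family. In general it happens at most twice, because once two groups are settled and all are live, step 2 always finds a settled group. Adding one switch for the commitment gives the stated counts. ∎

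### A.2 Proof of Theorem 4

We have $1\le A\le T$, so $A^{2^{-q_0}}\le2$. Also $W_*\ge2/A$, because $A^2\ge T/M$. Hence
$$W_0\ge1,\qquad W_{q_0}=W_*,\qquad W_i\ge1/A,\qquad W_{i-1}\le AW_i^2.\tag{3}$$
Since $\xi^{q_0+1}/(1-\xi)\le2^{-q_0}$, we get $w_{q_0}\le2A^{-\xi/(1-\xi)}$. Therefore
$$w_{q_0}/W_*\le(T/M)\,A^{-1/(1-\xi)}\le2^s.\tag{4}$$

**Invariant.** The incumbent has mean at least $L$, and $\mu_h(\theta_m)\le U_h$ for every branch. This holds initially by (2). A *yes* certifies that the tested arm has mean at least $z$. A *no* certifies that its mean is below $x$, so $\mu_h(\theta_m)<x$ by Proposition 2.

The density $b^{\chi-1}$ is nonincreasing, so $z_0\le(L+U)/2$. Together with $U-L>W_i$, this gives $L<z<x<U$ at every test. Thus $L$ only rises and each $U_h$ only falls. In particular, $U-L\le W_{i-1}$ throughout phase $i$.

**Number of tests.** Consider the potential
$$\Phi=\int_L^U b^{\chi(y)-1}\,dy .$$
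It starts at no more than $b^{2M}w_{q_0}$, never increases, and exceeds $W_*$ before every test. A test has one of three outcomes.

- *Yes.* Since $z\ge z_0$, the potential is at least halved.
- *No, with $z=z_0$.* The interval $[L,z]$ has mass $\Phi/2$ and length at least $W_i/4=b\eta$. The density is nonincreasing, so $[z,x]$ has mass at most $\Phi/(2b)$. The mass above $x$ is at most $\Phi/2$ and is divided by at least $b$. The new potential is at most $(\frac12+\frac1b)\Phi$.
- *No, with $z>z_0$.* Now $U_h=x<L+W_i$, so $h$ is not tested again in this phase. There are at most $2Mq_0$ such tests in total.

Let $J$ count the tests of the first two kinds, together with any test cut short by the horizon. If $J\ge1$, then $(\frac12+\frac1b)^{J-1}b^{2M}w_{q_0}>W_*$. Using (4) and $\log_2(1+2/b)\le3/b$,
$$J\le1+\frac{s+2M\log_2b}{1-3/b}\le1+\Big(1+\frac1{\log_2T}\Big)(s+2M\log_2b)\le s+2+12Mq_0 .$$
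The last step uses $s\le\log_2T$, $\log_2T\ge2$ and $\log_2b\le4q_0$.

There are at most $Mq_0$ sweep visits, $J+2Mq_0$ tests and one commitment. This makes at most $s+17Mq_0$ switches.

**Regret.** One of the stopping conditions holds as soon as $2\sqrt{\Lambda/n}\le\eta$. A test lasting $n$ slots therefore has $n-1\le4\Lambda/\eta^2$.

If $n\ge2$, the *no* condition failed after $n-1$ slots, so the tested mean is at least $x-2\sqrt{\Lambda/(n-1)}$. Also $\mu^*\le U\le x+W_{i-1}$. By (3), the test costs at most
$$1+(n-1)W_{i-1}+2\sqrt{\Lambda(n-1)}\le1+\frac{4\Lambda W_{i-1}}{\eta^2}+\frac{4\Lambda}{\eta}\le81\Lambda b^2A .$$
All tests together cost $O(MA\log^4T)$. The sweeps cost at most $8q_0MHA$, as in A.1, and the commitment costs at most $TW_*=2MA$. Finally, $MA=\max\{\sqrt{MT},\,M^\xi(T/2^s)^{1-\xi}\}$. ∎

## Appendix B: Proofs of the Lower Bounds

We repeatedly use the following consequence of the chain rule for relative entropy and Pinsker's inequality.

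**(TV)** Suppose two environments with standard Gaussian noise have means that differ by at most $\varepsilon$ in the first $n$ slots and agree afterwards. Then the laws of the history differ by at most $\varepsilon\sqrt n/2$ in total variation.

### B.1 Proof of Lemma 7

Let $\omega<\omega'$ first differ at digit $i$. For $a\ge1$ we have $\sum_{l>i}(B-1)r^{al}\le r^{ai}/2$, so
$$r^{ai}/2\le\phi_a(\omega')-\phi_a(\omega)\le Br^{ai}.\tag{5}$$

The function $g_\sigma$ is nondecreasing. Indeed, as a string increases towards $\sigma$, its first difference from $\sigma$ cannot move earlier, and $\sum_{l<j}\sigma_lr^l-r^j$ increases with $j$ and stays below $\phi_1(\sigma)$.

If $\sigma$ does not share the first $i-1$ digits of $\omega$, then $g_\sigma(\omega)=g_\sigma(\omega')$. If it does, both values lie in $[v-r^i,\,v+Br^i]$, where $v=\sum_{l<i}\omega_lr^l$. The increments between the two nodes therefore satisfy
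$$\kappa r^{pi}/2\le\Delta f_\sigma\le3\kappa Br^i,\qquad \beta r^{i/\gamma_2}/2\le\Delta\theta\le\beta Br^{i/\gamma_2}.$$

Take $\beta=B^{-a_0}$ and $\kappa=\beta^{(\gamma_1+\gamma_2)/2}$. Because $\gamma_1>\gamma_2$, a large enough constant $a_0$ ensures, for all $B\ge2$, that
$$2D_1(3\beta B)^{\gamma_1}\le\kappa\le\min\{D_2\beta^{\gamma_2}/(18B),\ 1/B\}.$$
The means then lie in $[0,1]$, and every pair of nodes satisfies
$$3^{\gamma_1}D_1(\Delta\theta)^{\gamma_1}\le\Delta f_\sigma\le(D_2/3)(\Delta\theta)^{\gamma_2}.$$
These bounds also hold within one linear piece, since $\lambda^{\gamma_1}\le\lambda\le\lambda^{\gamma_2}$ for $\lambda\in[0,1]$.

Any interval splits into at most three intervals of these two kinds. Summing over them gives the upper bound in Assumption 1. Monotonicity and the longest of them give the lower bound.

Finally, $g_\omega(\omega)=\phi_1(\omega)$. If $\sigma$ first differs from $\omega$ at digit $i$, this exceeds $g_\sigma(\omega)$ by at least $r^i/2$ when $\sigma<\omega$, by (5), and by at least $r^i$ when $\sigma>\omega$. ∎

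### B.2 Proof of Lemma 8

During the first $n$ slots, replace $\phi_p(\omega)$ in (1) by its first $i-1$ terms. Every mean changes by at most $\kappa Br^{pi}\le r^{i/(2\xi)}$. By (TV), it suffices to bound the probability by $6\cdot2^k/B$ in this modified environment.

Condition on the prefix $\omega_{<i}$, the noise sequence and the policy's random seed. The digit $\omega_i$ remains uniform. A label with another prefix now has a fixed mean. An $i$-probe $\sigma$ has one of two fixed means, selected by the bit $\mathbf 1\{\omega_i>\sigma_i\}$.

For a bit string $e$ of length $l\le k$, simulate the policy for $n$ slots, using $e$ to answer the first $l$ distinct labels that have prefix $\omega_{<i}$. Stop when it selects the next distinct label with that prefix, and call this label $\sigma^e$, if it exists.

If $\tau_i\le n$ and $Q_i\le k$, the true run agrees with one of these simulations up to the choice at slot $\tau_i$. Thus $|\omega_i-\sigma^e_i|\le1$ for some $e$. There are fewer than $2^{k+1}$ strings, and each accounts for at most three values of $\omega_i$. ∎

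### B.3 Proof of Theorem 5

We begin with facts that hold for any $B$. Fix a policy, and let $R$ be its worst-case regret on the family. The first label misses $\omega_1$ with probability at least $1/2$, so $R\ge\kappa r/4$. Define
$$\bar R=\frac{4B^3R}{\kappa}>1,\qquad N_i=\Big\lceil\frac{2BR}{\kappa r^i}\Big\rceil\le\frac{\bar R\,r^{-i}}{B^2}.\tag{6}$$
Markov's inequality gives the following.

**(M)** In any instance of the family, the probability of spending at least $N_i$ slots on arms with gap at least $\kappa r^i/2$ is at most $1/B$.

By Lemma 7, all arms played before $\tau_i$ have such a gap under $\mathbb P_\omega$. So $\mathbb P(\tau_i>N_i)\le1/B$ whenever $N_i\le T$.

Now take $\ell=\lceil\sqrt{\log_2T}\rceil\ge8$ and $B=2^\ell$. Call $i$ *usable* if
$$\bar R^{\xi/(1-\xi)}\le r^{-i}\le T/\bar R .$$
A usable $i$ lies in $\{1,\dots,d\}$, and by (6) it satisfies $N_i\le T$ and $N_ir^{i/\xi}\le B^{-2}$. Lemma 8 and the bound on $\mathbb P(\tau_i>N_i)$ then give $\mathbb P(Q_i\le k)\le8\cdot2^k/B$. Hence
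$$\mathbb E\,Q_i\ge\sum_{k=0}^{\ell-1}\Big(1-\frac{8\cdot2^k}B\Big)\ge\ell-8 .$$

Put $y=\log_2T-(1-\xi)^{-1}\log_2\bar R$, so that $y\le\ell^2$. Since $r^{-1}=2^{\ell+1}$, at least $y/(\ell+1)-1$ digits are usable. A label is an $i$-probe for at most one $i$, and the expected number of distinct labels played is at most $S+1$. Therefore
$$S+1\ge(\ell-8)\Big(\frac y{\ell+1}-1\Big)\ge y-10\ell .$$
Rearranging gives $\bar R\ge(T\,2^{-S-1-10\ell})^{1-\xi}$. The theorem follows because $R=\kappa\bar R/(4B^3)\ge2^{-C\ell}\bar R$. ∎

### B.4 Proof of Theorem 6

**The term $\sqrt T$.** Let $a=\min\{D_2/2,1/4\}$, and choose $\delta\in(0,1]$ with $D_1\delta^{\gamma_1-1}\le a$. Give every group the two arms $\frac12+a(\theta-\delta/2)$ and $\frac12+2a(\theta-\delta/2)$ on $[0,\delta]$. This family is aligned and satisfies Assumption 1.

Compare the two instances with common parameter $\delta/2\pm\delta/(2\sqrt T)$. By (TV), their histories are within $1/4$ in total variation. They have opposite best arms, and the wrong arm has gap $a\delta/(2\sqrt T)$. Their regrets therefore sum to at least $3a\delta\sqrt T/8$.

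**The second term.** Write $q=q(S)\le S$. Use the family (1) with $B=16M(S+1)2^S$, and define $R$, $\bar R$ and $N_i$ as in B.3. It suffices to prove $B\bar R>(T/2)^{\rho_q}$, so suppose otherwise.

Set $t_0=0$. For $j=0,\dots,q$, let $i_j$ be the least positive integer with $t_jr^{i_j/\xi}\le B^{-2}$, and set $t_{j+1}=t_j+N_{i_j}$. Minimality gives $r^{-i_j}\le2B^2\max\{1,t_j\}^\xi$. The increments $N_{i_j}$ are nondecreasing, so (6) yields
$$t_{j+1}\le(q+1)N_{i_j}\le B\bar R\max\{1,t_j\}^\xi .$$
By induction, $t_{q+1}\le(B\bar R)^{1/\rho_q}\le T/2$. In particular, every $i_j$ is at most $d$.

Let $G_j=\{\tau_{i_j}>t_j\}$. Since $Q_i\le S$ whenever $\tau_i$ is finite, Lemma 8 gives
$$\mathbb P(G_j^c)\le7\cdot2^S/B.\tag{7}$$

*Case $M=1$.* By (M), $\mathbb P(\tau_{i_j}>t_{j+1})\le1/B$. Also $i_0=1$ and $\mathbb P(\tau_1=1)\le3/B$. Over all $j$, these probabilities and those in (7) sum to less than one. So with positive probability,
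$$1<\tau_{i_0}\le t_1<\tau_{i_1}\le\dots\le t_q<\tau_{i_q}\le t_{q+1}.$$
Each $\tau_{i_j}$ is then a switch. This gives $S+1$ switches, a contradiction.

*Case $M\ge2$.* Let $\nu_{j,m}$ be the first slot after $t_j$ in which group $m$ is played, or $\infty$ if there is none. Define
$$F_{j,m}=G_j\cap\{\nu_{j,m}>t_{j+1}\},$$
$$F'_m=G_q\cap\{\nu_{q,m}\le t_{q+1}\text{, and at least }S\text{ switches occur by slot }\nu_{q,m}\}.$$
We show that each of these events has probability at most $4/B$.

Fix $j$ and $m$, write $i=i_j$, and fix $\omega$ with $1\le\omega_i\le B-2$. Let $\omega^\pm$ be $\omega$ with digit $i$ changed by $\pm1$. Let $\mathbb P^\pm$ be the instance in which group $m$ has parameter $\theta(\omega^\pm)$ and the other groups keep $\theta(\omega)$. Closeness is still defined relative to $\omega$.

Under $\mathbb P^+$, every arm outside group $m$ has gap at least $\kappa r^i$. So (M) gives $\mathbb P^+(F_{j,m})\le1/B$.

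Under $\mathbb P^-$, every arm inside group $m$ has gap at least $\kappa r^i$. On $F'_m$ the budget is exhausted, and the policy stays in group $m$ for at least $T/2\ge N_{i_q}$ slots. So for $j=q$, (M) gives $\mathbb P^-(F'_m)\le1/B$.

To transfer these bounds to $\mathbb P_\omega$, note that $g_\sigma(\omega^\pm)=g_\sigma(\omega)$ whenever $\sigma$ is not $i$-close. For such labels the means differ by at most $\kappa r^{pi}$. Form a hybrid environment that uses the means of $\mathbb P^\pm$ for these labels during the first $t_j$ slots, and the means of $\mathbb P_\omega$ otherwise. By (TV) and the choice of $i_j$, it is within $1/B$ of $\mathbb P_\omega$.

Run the hybrid and $\mathbb P^\pm$ with the same noise and seed. The event $G_j$ occurs in one run exactly when it occurs in the other. On $G_j$, the runs agree up to and including the choice of arm at slot $\nu_{j,m}$. Thus $F_{j,m}$, and $F'_m$ when $j=q$, have the same probability in the two runs.

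It follows that $\mathbb P_\omega(F_{j,m})\le2/B$ and, for $j=q$, that $\mathbb P_\omega(F'_m)\le2/B$. The excluded values of $\omega_i$ have probability $2/B$, which gives the bound $4/B$ under $\mathbb P$.

By the choice of $B$,
$$(q+1)\,\frac{7\cdot2^S+4M}{B}+\frac{4M}B<1 .$$
So with positive probability every $G_j$ holds, and no $F_{j,m}$ or $F'_m$ holds. Each of the $q+1$ periods $(t_j,t_{j+1}]$ then contains plays of all $M$ groups. Let $m$ be the last group to appear in the final period. By slot $\nu_{q,m}$, at least $(q+1)(M-1)\ge S$ switches have occurred. Hence $F'_m$ holds, a contradiction. ∎

## Appendix C: Proof of Corollary 9

Let $S_0=17Mq_0$. For fixed $M$, the quantity $2^{S_0}$ is polylogarithmic in $T$. If $S\le S_0$, part 1 follows from Theorems 3 and 6.

If $S>S_0$, then $q=q(S)\ge q_0$, so
$$0\le\rho_q-(1-\xi)\le\xi^{q+1}\le1/\log_2T .$$
Thus $\Psi$ is within a factor of two of $\sqrt T+(T/2^S)^{1-\xi}$. Theorem 4 with $s=\min\{S-S_0,\log_2T\}$ gives the upper bound. Theorem 5 and the $\sqrt T$ term of Theorem 6 give the lower bound.

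Part 2 follows from part 1, because $\rho_{q(S)}$ and $\rho_{q(S-2)}$ both tend to $1-\xi$.

For part 3, sufficiency follows from Theorem 4 with $s=\frac{1-2\xi}{2-2\xi}\log_2(T/M)$. Conversely, by Theorem 5, regret at most $\sqrt{MT}\log^5T$ requires
$$S\ge\frac{1-2\xi}{2-2\xi}\log_2T-O\big(\log M+\sqrt{\log T}\big).\qquad∎$$
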